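# The Price of Pessimism: A Cubic Label Threshold for Safe Semi-Supervised LDA with Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum contrastive pessimistic likelihood (MCPL) estimation gives a semi-supervised version of linear discriminant analysis (LDA) whose training log-likelihood is at least that of supervised LDA, whatever the missing labels are. We determine how much any LDA estimator with this guarantee can gain in error rate. We consider two equally likely Gaussian classes with a common covariance and a fixed Mahalanobis distance, in dimension $d\to\infty$, with $N\gg d$ labels and at least of order $N$ unlabeled points. A lower bound and a matching estimator give the exact limiting minimax ratio of semi-supervised to supervised excess error. When the unlabeled points far outnumber the labeled ones, this ratio is $(1-\sqrt{N^\ast/N})_+^2$, where $N^\ast$ is an explicit multiple of $d^3$. In that case the guarantee costs nothing to first order up to $N^\ast$ labels, and between $N^\ast$ and $4N^\ast$ further labels make the best attainable error worse. For $N\gg d^3$ the guarantee excludes every first-order gain. In the same setting, it forces consistency if and only if $N\gg d^2$, and for $N\ll d^2$ every linear decision rule can meet it.

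## 1 Introduction

The value of an unlabeled observation in normal discrimination has been understood since the 1970s [1, 2, 3], provided the normal model is right. When the model is wrong, the same observations can do harm. Loog [4] proposed MCPL estimation as a remedy. On the full training set, its log-likelihood is never below that of the supervised estimate, for any labeling of the unlabeled data. We call an estimate with this property *safe*. For LDA with continuously distributed features, he also showed that the improvement is almost surely strict.

The experiments in [4] leave a puzzle. MCPL closes more than 90% of the likelihood gap between the supervised and the fully labeled fit on every data set, but it never closes half of the gap in error rate. MCPL might simply be a cautious choice among the safe estimates, or the guarantee itself might stand in the way.

We settle this for two equally likely Gaussian classes with a common covariance and fixed separation. There are $N$ labeled and $M$ unlabeled points in dimension $d\to\infty$, with $N/d\to\infty$ and $M/N\to\lambda\in(0,\infty]$. Excess error is error above the Bayes rate. We show that the minimax ratio of the excess error of a safe estimator to that of supervised LDA is, in the limit,
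$$
\rho+\Big(\sqrt{1-\rho}-\sqrt{N^\ast/N}\Big)_+^2. \tag{1}
$$
Here $\rho<1$ is the best ratio without any guarantee, which is zero when $\lambda=\infty$, and $N^\ast$ is an explicit multiple of $d^3$.

Each explanation is therefore right in its own range. For $d\ll N\ll d^3$, MCPL returns exactly the supervised classifier with probability tending to one, while another safe estimator is fully efficient. For $N\gg d^3$, no safe estimator improves on supervised LDA to first order, however many unlabeled points it has.

The exponent comes from comparing three quantities. Correcting the supervised covariance matrix gains about $d^2/(4N)$ in log-likelihood per unlabeled point. Moving the discriminant lets an adverse labeling take back an amount linear in the size of the move. The move that is needed has size of order $\sqrt{d/N}$, so it can be paid for only when $N$ is at most of order $d^3$.

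### 1.1 Outline

Section 2 reviews earlier work and fixes the setting. Section 3 splits the pessimistic objective into a gain and a cost. Section 4 evaluates both for LDA and finds a first threshold at $d^2$ labels (Theorem 1). Section 5 proves that (1) is a lower bound (Theorem 2) and that it is attained (Theorem 3). Section 6 discusses consequences and limitations, and Section 7 concludes.

## 2 Background and Preliminaries

Labels take values in $\{-1,1\}$. The labeled set is $X=\{(x_i,y_i)\}_{i\le N}$ and the unlabeled set is $U=\{x_i\}_{N<i\le n}$, with $n=N+M$. For a labeling $V$ of $U$, let $X_V$ be the completed data set. The true, unobserved labeling is $V^\ast=(y_i)_{i>N}$. We write $L(\theta|\cdot)$ for the log-likelihood of a model $p(x,y|\theta)$. The estimate $\hat\theta_{\rm sup}$ maximizes $L(\theta|X)$, and $\hat\theta_{\rm opt}$ maximizes $L(\theta|X_{V^\ast})$.

### 2.1 Pessimistic Guarantees

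The MCPL estimate $\hat\theta_{\rm semi}$ of [4] maximizes
$$
CPL(\theta)=\min_V\big[L(\theta|X_V)-L(\hat\theta_{\rm sup}|X_V)\big].
$$
Soft labels, as used in [4], give the same minimum by linearity. Related guarantees have been obtained for least squares classification [5], domain adaptation [6], and sum-product networks [7]. A survey is given in [8].

The closest work on limits is by Krijthe and Loog [9]. They prove that decreasing margin-based losses allow no safe improvement when the supervised minimizer is unique, while some other losses do allow one. Their results concern the existence of an improvement in the surrogate loss. For LDA such an improvement exists, and we know of no earlier determination of the error rates compatible with it.

### 2.2 Unlabeled Data in Normal Discrimination

Efron [1] expanded the excess error of LDA in fixed dimension. Ganesalingam and McLachlan [2] and O'Neill [3] computed the efficiency of unlabeled observations; see [10] for a recent account. The constants $J$ and $\rho$ below come from that theory. For spherical classes in high dimension, Lelarge and Miolane [11] computed the Bayes risk, and Ţifrea et al. [12] proved minimax lower bounds. None of these works imposes safety. We prove the growing-dimension versions of the classical facts that we need.

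### 2.3 LDA and the Asymptotic Setting

LDA fits positive class priors $\pi_\pm$, means $\mu_\pm$, and a common covariance $\Sigma\succ0$. Equivalently, it is the exponential family
$$
p(x,y|\theta)\propto\exp\big(-\tfrac12x^TAx+m^Tx+y\,h(x)\big),\qquad A\succ0,\quad m\in\mathbb R^d,\quad h\text{ affine}. \tag{2}
$$
The log-likelihood is concave in $(A,m,h)$. The *discriminant* $h=h_\theta$ is half the log-odds, and its sign is the decision rule. Explicitly, $h(x)=w^Tx+b$ with
$$
w=\tfrac12\Sigma^{-1}(\mu_+-\mu_-),\qquad b=\tfrac12\log(\pi_+/\pi_-)-\tfrac12w^T(\mu_++\mu_-). \tag{3}
$$
We write $h_{\rm sup}$, $h_{\rm opt}$, and $h_{\rm semi}$ for the discriminants of the three estimates. As in [4], we only consider data sets on which $\hat\theta_{\rm sup}$ exists.

**Setting.** The $n$ pairs are independent draws from an LDA distribution with equal priors and Mahalanobis distance $2a$ between the means, where $a>0$ is fixed. The Bayes error is $\Phi(-a)$, and $\mathcal E(h)$ is the error rate of $h$ on a new point minus $\Phi(-a)$. With $Z$ and $Z'$ independent standard normals, put
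$$
J=1-(1+a^2)\,E\operatorname{sech}^2(a^2+aZ),\qquad
\kappa=\min_{\tau\in\mathbb R}\,2E\big(Z'-\tau(a+Z)\big)_+,\qquad
N^\ast=\frac{d^3}{16\kappa^2(1+a^2)}. \tag{4}
$$
The function minimized in (4) is positive, strictly convex, and coercive. So $\kappa>0$, and the minimizer $\tau(a)$ is unique and continuous in $a$. For $a=1$, one finds $J\approx0.10$, $\kappa\approx0.40$, and $N^\ast\approx0.2\,d^3$.

Unless stated otherwise, limits are taken as
$$
d\to\infty,\qquad N/d\to\infty,\qquad M/N\to\lambda\in(0,\infty],\qquad \sqrt{N^\ast/N}\to s\in[0,\infty]. \tag{5}
$$
We set $\rho=1/(1+\lambda J)$. "With high probability" means with probability tending to one. Constants may depend on $a$ and $\lambda$ but not on $d$.

## 3 Safe Estimates

It is useful to let an estimate retain a prescribed share of the gain that MCPL guarantees.

**Definition 1.** Let $0\le\eta<1$. A parameter $\theta$ is *$\eta$-safe* if $CPL(\theta)\ge\eta\,CPL(\hat\theta_{\rm semi})$, and *safe* if it is $0$-safe. A discriminant is $\eta$-safe if it belongs to an $\eta$-safe parameter. An estimator, which is a measurable function of $(X,U)$, is $\eta$-safe if its output always is.

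Safety is the guarantee of Lemma 1 in [4]. Asking for that guarantee only almost surely under the true Gaussian distribution would not help, because every labeling has positive probability given $(X,U)$.

For a function $f$ of $x$, put
$$
\gamma_U(f)=\frac2M\sum_{i>N}\big(y_if(x_i)\big)_+ .
$$

**Lemma 1.** *For every data set and every $\theta$,*
$$
CPL(\theta)=L(\theta|X_{V^\ast})-L(\hat\theta_{\rm sup}|X_{V^\ast})-M\gamma_U(h_\theta-h_{\rm sup}).
$$

*Proof.* Let $f=h_\theta-h_{\rm sup}$. The log-ratio of the two joint densities has the form $k(x)+yf(x)$. As in [9], the worst label can be chosen point by point, which gives $k(x_i)-|f(x_i)|$. This falls short of the value at the true label by $|f(x_i)|+y_if(x_i)=2(y_if(x_i))_+$. ∎

We call $\gamma_U$ the *cost* and $G=L(\hat\theta_{\rm opt}|X_{V^\ast})-L(\hat\theta_{\rm sup}|X_{V^\ast})$ the *budget*. Maximizing over everything except the discriminant gives
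$$
\ell(h)=\max_{\theta:\,h_\theta=h}L(\theta|X_{V^\ast})-L(\hat\theta_{\rm sup}|X_{V^\ast}),\qquad
Q(h)=\max_{\theta:\,h_\theta=h}CPL(\theta)=\ell(h)-M\gamma_U(h-h_{\rm sup}). \tag{6}
$$
Both functions are concave by (2). The function $Q$ depends only on $(X,U)$, and $h$ is $\eta$-safe exactly when $Q(h)\ge\eta\max Q$.

All these maxima are attained. To see this, note that moment matching in an exponential family gives $L(\hat\theta_{\rm opt}|X_{V^\ast})-L(\theta|X_{V^\ast})=n\,\mathrm{KL}(\hat\theta_{\rm opt}\|\theta)$. Moreover,
$$
\mathrm{KL}(\theta'\|\theta)=\mathrm{KL}(\pi'\|\pi)+\tfrac12\sum_y\pi_y'(\mu_y'-\mu_y)^T\Sigma^{-1}(\mu_y'-\mu_y)+\tfrac12\sum_{j=1}^d(\nu_j-1-\log\nu_j), \tag{7}
$$
where the $\nu_j$ are the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. As a function of $\theta$, this has compact sublevel sets, and the cost is continuous and nonnegative.

## 4 The Safe Versions of LDA

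### 4.1 Preliminaries

Safety and error rates are unaffected by affine changes of coordinates. We may therefore assume that $x$ has mean zero and total covariance $I$. Then, for some unit vector $e$,
$$
x=te+z,\qquad t=\alpha y+\sigma Z,\qquad \sigma=(1+a^2)^{-1/2},\qquad \alpha=a\sigma,
$$
where $z$ is standard normal in $e^\perp$ and $y,Z,z$ are independent. Call this distribution $P_e$. Its discriminant is $h^\ast=ct$ with $c=a/\sigma$. We have $c\alpha=a^2$, $c=\alpha/\sigma^2$, and $E[y|x]=\tanh(ct)$.

For $h(x)=w^Tx+b$, write $\|h\|^2=Eh(x)^2=|w|^2+b^2$, and let $h^\perp$ be the projection of $w$ onto $e^\perp$. We identify a vector $v$ with the function $v^Tx$. The two scales of the problem are
$$
\delta=\sqrt{(1+a^2)d/N},\qquad B=\frac{d^2}{4N}.
$$
They satisfy $\delta\to0$, $N^{-1/2}=o(\delta)$, $\delta^2=o(B)$, and $B/(\kappa\delta)=\sqrt{N^\ast/N}$.

We use one standard fact repeatedly. The empirical second moment matrix of $k\ge d$ independent copies of a uniformly sub-Gaussian vector is within $O_P(\sqrt{d/k})$ of its mean in operator norm [13, Theorem 4.7.1].

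If $e^Tw>0$, the error rate of $h$ is
$$
\frac12\sum_\pm\Phi\Big(-\frac{a\pm q}{\sqrt{1+p^2}}\Big),\qquad p=\frac{|h^\perp|}{\sigma e^Tw},\quad q=\frac{b}{\sigma e^Tw}.
$$
Near $p=q=0$ this equals $\Phi(-a)+\frac12a\varphi(a)(p^2+q^2)+O((p^2+q^2)^2)$, with $\varphi$ the standard normal density. Hence, as in [1] and uniformly in $d$,
$$
\mathcal E(h)=\Big(\frac{\varphi(a)}{2a}+o(1)\Big)\big(|h^\perp|^2+b^2\big)\qquad\text{as }\|h-h^\ast\|\to0. \tag{8}
$$
Conversely, $\mathcal E(h)\to0$ implies $\big\|ch/\|h\|-h^\ast\big\|\to0$. Indeed, for $\|h\|=c$ the error rate is a continuous function of the triple $(e^Tw,|h^\perp|,b)$. This triple ranges over a compact set, and the only minimizer is $h^\ast$.

Define residuals $\psi_i=y_i-\alpha t_i$ for $i\le N$ and $\psi_i=\tanh(ct_i)-\alpha t_i$ for $i>N$. They satisfy $E\psi_i=E\psi_it_i=0$. Their variances are $\sigma^2$ and $J\sigma^2$, respectively, which shows that $0<J<1$. Put
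$$
\xi_X=\frac1{\sigma^2N}\sum_{i\le N}\psi_iz_i,\qquad \xi_U=\frac1{\sigma^2M}\sum_{i>N}\psi_iz_i .
$$
Given all $(t_i,y_i)$, these are independent isotropic Gaussian vectors in $e^\perp$. By the law of large numbers, in probability,
$$
|\xi_X|^2/\delta^2\to1,\qquad |\xi_U|^2/\delta^2\to J/\lambda,\qquad \xi_X^T\xi_U/\delta^2\to0. \tag{9}
$$
Let $\hat a$ be half the Mahalanobis distance between the two classes of $\hat\theta_{\rm sup}$.

**Lemma 2.** *We have $\|h_{\rm sup}-h^\ast-\xi_X\|=o_P(\delta)$, $\hat a=a+o_P(\delta)$, and $\|h_{\rm opt}-h^\ast\|=O_P(\delta)$. In particular, $\mathcal E(h_{\rm sup})=(1+o_P(1))\,\varphi(a)\delta^2/(2a)$.*

*Proof.* Let $\hat m=(\hat\mu_+-\hat\mu_-)/2$ and let $\hat w$ be the slope of $h_{\rm sup}$. The supervised means and covariance have errors $O_P(\delta)$ in Euclidean and operator norm. Since $\hat\Sigma_{\rm sup}\hat w=\hat m$ and $c\Sigma e=\alpha e$, we get $|\hat w-ce|=O_P(\delta)$ and
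$$
\Sigma(\hat w-ce)=(\hat m-\alpha e)-c(\hat\Sigma_{\rm sup}-\Sigma)e+O_P(\delta^2).
$$
The component of the right side along $e$ is $O_P(N^{-1/2}+\delta^2)=o_P(\delta)$. On $e^\perp$, the matrix $\Sigma$ is the identity and the right side is
$$
\frac1N\sum_{i\le N}\big[y_i-c(t_i-\alpha y_i)\big]z_i+o_P(\delta)=\xi_X+o_P(\delta).
$$
The intercept in (3) and the difference $\hat a^2-a^2=\hat m^T\hat w-c\alpha$ are both $O_P(N^{-1/2}+\delta^2)$. The same argument applies to all $n$ pairs. The last claim follows from (8) and (9). ∎

### 4.2 Budget and Cost

**Lemma 3.** *We have $G=(1+o_P(1))MB$. With high probability, for all affine $h$,*
$$
G-n\|h-h_{\rm opt}\|^2\le\ell(h)\le G. \tag{10}
$$

*Proof.* For the first claim, use coordinates in which $\Sigma=I$, and apply (7) to $G/n=\mathrm{KL}(\hat\theta_{\rm opt}\|\hat\theta_{\rm sup})$. The first two terms are $O_P(d/N)$. Both covariance estimates tend to $I$ in operator norm, so the third term is $(\frac14+o_P(1))\|\hat\Sigma_{\rm sup}-\hat\Sigma_{\rm opt}\|_F^2$.

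Let $W_i=(x_i-\mu_{y_i})(x_i-\mu_{y_i})^T-I$ and $k_i=\mathbf 1\{i\le N\}/N-1/n$. Centering at the estimated means contributes $O_P(d/N)$ in Frobenius norm. Up to that error, $\hat\Sigma_{\rm sup}-\hat\Sigma_{\rm opt}$ equals $D=\sum_ik_iW_i$.

The $W_i$ are independent and centered, with
$$
E\|W_1\|_F^2=d(d+1),\qquad \operatorname{Var}\|W_1\|_F^2=O(d^3),\qquad E\langle W_1,W_2\rangle^2=2d(d+1).
$$
Put $v=\sum_ik_i^2=M/(Nn)$, which has order $1/N$. The diagonal terms of $\|D\|_F^2=\sum_{i,j}k_ik_j\langle W_i,W_j\rangle$ have total mean $vd(d+1)$ and variance $O(v^2d^3)$. The other terms have total mean zero and variance $O(v^2d^2)$. Therefore
$$
\|\hat\Sigma_{\rm sup}-\hat\Sigma_{\rm opt}\|_F^2=(1+o_P(1))\frac{Md^2}{Nn}, \tag{11}
$$
and the first claim follows.

Now return to the coordinates of Subsection 4.1. The upper bound in (10) holds by definition. For the lower bound, let $f=h-h_{\rm opt}$ have slope $w$, and let $\theta$ have density proportional to $p(x,y|\hat\theta_{\rm opt})e^{yf(x)}$. By (2), this is an LDA density with discriminant $h$.

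Under $\hat\theta_{\rm opt}$, the variable $yf(x)$ is the sum of a centered Gaussian with variance $w^T\hat\Sigma_{\rm opt}w$ and an independent two-valued variable. The two values differ by $2|f(\bar\mu)|$, where $\bar\mu$ is the midpoint of the fitted means. Hoeffding's lemma gives
$$
\mathrm{KL}(\hat\theta_{\rm opt}\|\theta)=\log E_{\rm opt}e^{yf}-E_{\rm opt}[yf]\le\tfrac12w^T\hat\Sigma_{\rm opt}w+\tfrac12f(\bar\mu)^2 .
$$
Since $\|\hat\Sigma_{\rm opt}\|_{\rm op}\le1+o_P(1)$ and $|\bar\mu|=o_P(1)$, with high probability this is at most $\|f\|^2$ for all $f$. ∎

The population version of the cost is $\gamma(f)=2E(yf(x))_+$. It is convex, positively homogeneous, and 2-Lipschitz in $\|\cdot\|$.

**Lemma 4.** *There is a constant $c_0>0$ such that every affine $f$ satisfies*
$$
\gamma(f)\ge c_0\|f\|\qquad\text{and}\qquad\gamma(f)\ge\kappa|f^\perp| .
$$
*The second bound is an equality for $f=v-\tau(a)|v|\,h^\ast/a$ with $v\perp e$. Moreover, $\sup_{\|f\|\le1}|\gamma_U(f)-\gamma(f)|=O_P(\sqrt{d/M})$.*

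*Proof.* Write $f=v+b-\tau h^\ast/a$ with $v\perp e$ and $b,\tau\in\mathbb R$. Then $yf(x)$ is distributed as $|v|Z'+by-\tau(a+Z)$, with $y,Z,Z'$ independent. So $\gamma(f)$ is a continuous function of $(|v|,b,\tau)$ that does not depend on $d$. It is positive for $f\ne0$, because both labels have positive probability at every $x$. Compactness and homogeneity give $c_0$.

The same function is convex and even in $b$, so it is smallest at $b=0$. Minimizing over $\tau$ then gives $\kappa|v|$, attained at $\tau=\tau(a)|v|$.

Finally, symmetrization and contraction [14, Theorem 4.12] bound the expected supremum by a constant times $E|M^{-1}\sum_{i>N}\epsilon_i(1,x_i)|$, where the $\epsilon_i$ are independent random signs. This expectation is at most $\sqrt{(d+1)/M}$. ∎

The derivative at $\tau=0$ of the function minimized in (4) is $-a$, so $\tau(a)>0$. The cheapest way to turn the decision boundary thus also makes the posteriors less confident.

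**Lemma 5.** *There is a constant $C$ such that, with $o_P(1)$ terms that do not depend on $f$, all affine $f$ satisfy*
$$
(1-o_P(1))B-(1+o_P(1))\gamma(f)-C\|f\|^2\le\frac{Q(h_{\rm sup}+f)}M\le(1+o_P(1))B-(1-o_P(1))\gamma(f) \tag{12}
$$
*with high probability. Furthermore, $h_{\rm semi}=h_{\rm sup}$ with high probability.*

*Proof.* Insert Lemmas 3 and 4 into (6). The ratio $n/M$ is bounded, and $\|h_{\rm sup}-h_{\rm opt}\|^2=O_P(\delta^2)=o_P(B)$. This gives (12).

For the last claim, let $r=\delta+\|h_{\rm sup}-h_{\rm opt}\|=o_P(1)$. For $f\ne0$, concavity and (10) give
$$
\frac{\ell(h_{\rm sup}+f)-\ell(h_{\rm sup})}{\|f\|}\le\frac{\ell(h_{\rm sup})-\ell(h_{\rm sup}-rf/\|f\|)}r\le4nr .
$$
With high probability, therefore, $Q(h_{\rm sup}+f)-Q(h_{\rm sup})\le(4nr-Mc_0/2)\|f\|<0$ for all $f\ne0$. ∎

By (12), $\max Q=(1+o_P(1))MB$. It follows that, simultaneously for all $\eta$-safe $h$,
$$
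\gamma(h-h_{\rm sup})\le(1-\eta+o_P(1))B. \tag{13}
$$

### 4.3 What Safety Permits

We can now see when the guarantee protects the error rate. If $N/d^2\to\infty$, then $B\to0$. By (13) and Lemmas 2 and 4, all safe discriminants are within $o_P(1)$ of $h^\ast$, so their excess errors vanish.

If $N=O(d^2)$, then $B$ is bounded away from zero. A constant function $b>0$ has $\gamma(b)=b$. By (12), $h_{\rm sup}+b$ is safe with high probability when $b$ is small and fixed. Its excess error tends to $\mathcal E(h^\ast+b)>0$.

If $N/d^2\to0$, then $G/M\to\infty$ in probability. By (6) and (10),
$$
Q(h)\ge G-O_P(M)=(1-o_P(1))\,G\qquad\text{uniformly over }\|h\|\le1, \tag{14}
$$
while $\max Q\le G$. Every linear decision rule has a discriminant in this ball.

The last argument still works if $N/d\to\infty$ is replaced by $N\ge2d$ and $M/d\to\infty$. The eigenvalues of $\hat\Sigma_{\rm sup}$ then stay in a fixed compact subset of $(0,\infty)$ with high probability [15, Theorem II.13], so $\|h_{\rm sup}\|=O_P(1)$. The proofs of (10), (11), and Lemma 4 are unchanged. Since the $\nu_j$ in (7) are bounded, $G/n$ is at least a constant times (11). Hence $G/M\to\infty$ and (14) holds again. We have proved the following.

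**Theorem 1.** *In the setting of Subsection 2.3:*

1. *If $N/d^2\to\infty$, the supremum of $\mathcal E(h)$ over all safe $h$ tends to zero in probability.*
2. *If $N=O(d^2)$, this supremum exceeds a positive constant with high probability.*
3. *If $N/d^2\to0$ and $\eta<1$ is fixed, then with high probability every linear decision rule is the rule of an $\eta$-safe parameter. This remains true if $N/d\to\infty$ is replaced by $N\ge2d$ and $M/d\to\infty$.*

## 5 The Best Safe Error Rate

Fix $\eta\in[0,1)$ and put
$$
s_\eta=(1-\eta)s,\qquad R_\eta=\rho+\big(\sqrt{1-\rho}-s_\eta\big)_+^2 .
$$
For $\eta=0$, this is the limit of (1). We show that $R_\eta$ is the minimax ratio of excess errors among $\eta$-safe estimators.

### 5.1 An Information Bound

We first need the efficiency bound of [3] in a form that holds with high probability in growing dimension. Let $F=a^2(N+MJ)$ and $r_0=\sqrt{d/F}$, so that $c^2r_0^2/\delta^2\to\rho$.

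**Lemma 6.** *Let $\lambda<\infty$. Draw $e$ uniformly from the unit sphere and the data from $P_e$. For every unit vector $\hat e$ computed from $(X,U)$ and every fixed $\varepsilon\in(0,1)$,*
$$
P\big(|\hat e-e|\le(1-\varepsilon)r_0\big)\to0 .
$$

*Proof.* Up to a term that does not depend on the unit vector $u$, the log-likelihood of $(X,U)$ under $P_u$ is
$$
\Lambda(u)=-\frac{a^2}2\sum_{i\le n}(u^Tx_i)^2+c\sum_{i\le N}y_iu^Tx_i+\sum_{i>N}\log\cosh(cu^Tx_i).
$$
We use this formula on all of $\mathbb R^d$. Our aim is an upper bound on the posterior density at the true direction.

*Gradient.* We have $\nabla\Lambda(e)=c\sum_i\psi_ix_i$. Its component along $e$ is $O_P(\sqrt N)$. Its projection onto $e^\perp$ is $S=c\sum_i\psi_iz_i$, and $|S|^2=(1+o_P(1))Fd$ by the argument for (9).

*Hessian.* For a unit vector $g$,
$$
g^T\nabla^2\Lambda(u)g=-a^2\sum_{i\le n}(g^Tx_i)^2+c^2\sum_{i>N}\operatorname{sech}^2(cu^Tx_i)(g^Tx_i)^2 .
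$$
The first sum is $n(1+o_P(1))$, uniformly in $g$. To bound the second from below, replace $(g^Tx_i)^2$ by its minimum with a constant $T$. Each summand becomes a bounded Lipschitz function of $(u^Tx_i,g^Tx_i)$.

The average of these summands is within $o_P(1)$ of its mean, uniformly over $|u|,|g|\le1$. On a net of any fixed mesh, which has $e^{O(d)}$ points, this follows from Hoeffding's inequality and $M/d\to\infty$. It extends off the net because $M^{-1}\sum_{i>N}|v^Tx_i|\le2|v|$ for all $v$ with high probability. The truncation changes the mean by $O(1/T)$, and $T$ is arbitrary.

When $|u-e|$ and $|g^Te|$ are $O(r_0)$, the untruncated mean is $E\operatorname{sech}^2(ct)+o(1)=\sigma^2(1-J)+o(1)$. Uniformly over such $g$ and such $u$ in the unit ball,
$$
g^T\nabla^2\Lambda(u)g\ge-a^2n+a^2M(1-J)-o_P(N)=-(1+o_P(1))F .
$$

*Posterior density.* For $v\perp e$ with $|v|\le3r_0$, put $u_v=v+\sqrt{1-|v|^2}\,e$. Taylor's formula on the segment from $e$ to $u_v$ gives, uniformly in $v$,
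$$
\Lambda(u_v)-\Lambda(e)\ge S^Tv-\frac F2|v|^2-o_P(d)=\frac d2-\frac F2\Big|v-\frac SF\Big|^2-o_P(d).
$$
The right side is at least $-o_P(d)$ on the ball $|v-S/F|\le r_0$. With high probability this ball lies inside $|v|\le3r_0$. Let $\Omega$ be its $(d-1)$-dimensional volume. Its image on the sphere has area at least $\Omega$. So the posterior density $\varpi$ with respect to surface measure satisfies
$$
\varpi(e)=\Big(\int \exp\big(\Lambda(u)-\Lambda(e)\big)\,du\Big)^{-1}\le\frac{\exp(o_P(d))}\Omega .
$$

For large $d$, the cap $\{u:|u-\hat e|\le(1-\varepsilon)r_0\}$ has area at most $2(1-\varepsilon)^{d-1}\Omega$. Conditioning on the data gives
$$
P\big(e\text{ lies in the cap and }\varpi(e)\le\exp(\varepsilon d/2)/\Omega\big)\le2(1-\varepsilon)^{d-1}\exp(\varepsilon d/2)\to0 .
$$
The condition on $\varpi(e)$ holds with high probability, which proves the lemma. ∎

We use two consequences, both for $\lambda<\infty$ and uniformly drawn $e$. First, let $\hat h$ be an estimator with slope $\hat w$ and $\|\hat h-h^\ast\|=o_P(1)$. Then $c\,\big|\hat w/|\hat w|-e\big|=(1+o_P(1))|\hat h^\perp|$, so
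$$
|\hat h^\perp|^2/\delta^2\ge\rho-o_P(1). \tag{15}
$$
Second, every estimator $\hat h$ satisfies
$$
\mathcal E(\hat h)/\mathcal E(h_{\rm sup})\ge\rho-o_P(1). \tag{16}
$$
It suffices to check this on the event that the ratio is at most one. There $c\hat h/\|\hat h\|$ is within $o_P(1)$ of $h^\ast$, so the argument for (15) applies to it, and (8) gives (16).

### 5.2 The Lower Bound

Suppose first that $s<\infty$, and let $h=h_{\rm sup}+f$ be $\eta$-safe. By (13) and Lemma 4, $\|f\|=O_P(B)=O_P(\delta)$, so (8) applies to $h$. Put $p=h_{\rm sup}^\perp/\delta$ and $q=f^\perp/\delta$. Lemmas 2 and 4 give, uniformly over such $h$,
$$
|p|=1+o_P(1),\qquad |q|\le s_\eta+o_P(1),\qquad \frac{\mathcal E(h)}{\mathcal E(h_{\rm sup})}\ge|p+q|^2-o_P(1). \tag{17}
$$
By the triangle inequality, the ratio is at least $(1-s_\eta)_+^2-o_P(1)$. This bound is trivially true for $s=\infty$ as well. It equals $R_\eta$ if $\lambda=\infty$ or $s=0$. When $s=0$ we even have $\|f\|=o_P(\delta)$, so the ratio tends to one uniformly.

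Now let $\lambda<\infty$ and $s>0$. Draw $e$ uniformly, and let $h=h_{\rm sup}+f$ be the output of an $\eta$-safe estimator. If $s_\eta\ge\sqrt{1-\rho}$, then $R_\eta=\rho$ and (16) is the required bound.

Otherwise, put $k=\sqrt{1-\rho}/s_\eta>1$. The extrapolation $h_{\rm sup}+kf$ need not be safe, but it is an estimator, and it lies within $O_P(\delta)$ of $h^\ast$. So (15) gives $|p+kq|^2\ge\rho-o_P(1)$. Combining this with (17),
$$
\begin{aligned}
|p+q|^2&=\frac1k|p+kq|^2+\Big(1-\frac1k\Big)|p|^2-(k-1)|q|^2\\
&\ge1-\frac{1-\rho}k-(k-1)s_\eta^2-o_P(1)\\
&=1-2s_\eta\sqrt{1-\rho}+s_\eta^2-o_P(1)=R_\eta-o_P(1).
\end{aligned}
$$
This covers all cases and proves our main result.

**Theorem 2.** *In the setting of Subsection 2.3, draw $e$ uniformly from the unit sphere and the data from $P_e$. The discriminant $\hat h$ of every $\eta$-safe estimator satisfies*
$$
\frac{\mathcal E(\hat h)}{\mathcal E(h_{\rm sup})}\ge\rho+\big(\sqrt{1-\rho}-(1-\eta)s\big)_+^2-o_P(1).
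$$
*If $\lambda=\infty$, this holds for every distribution in the setting and simultaneously for all $\eta$-safe discriminants. If $N/d^3\to\infty$, then for every $\lambda$ and every such distribution the ratio tends to one in probability, uniformly over all safe discriminants.*

The last two statements also bind an estimator that is told the true distribution.

### 5.3 A Matching Estimator

The estimator takes an efficient correction of the supervised discriminant and follows it, in the cheapest way, as far as safety allows. The correction is a one-step estimate that resembles an over-relaxed EM step [16]. Stopping it early is reminiscent of limited translation rules [17].

1. Fit an affine function by least squares to the values $\tanh h_{\rm sup}(x_i)$, $i>N$. Let $h_U$ be this fit multiplied by $1+\hat a^2$.

2. With $\|f\|_U^2=M^{-1}\sum_{i>N}f(x_i)^2$, and with $\hat J$ the value of $J$ at $\hat a$, put
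$$
f_0=\frac M{N+M\hat J}\,(h_U-h_{\rm sup}),\qquad f_1=f_0-\tau(\hat a)\,\|f_0\|_U\,\frac{h_{\rm sup}}{\hat a}.
$$
If $\hat a=0$ or the least squares fit is not unique, put $f_1=0$.

3. Let $\hat r$ be the largest $r\in[0,1]$ with $Q(h_{\rm semi}+rf_1)\ge\eta\max Q$. Return the maximizer $\hat\theta_\eta$ of $CPL$ among the parameters with discriminant $\hat h_\eta=h_{\rm semi}+\hat rf_1$.

The value $r=0$ is always feasible, so $\hat\theta_\eta$ is $\eta$-safe on every data set, Gaussian or not. Each evaluation of $Q$ is a concave maximization. All steps are affine equivariant, so we may analyze them under $P_e$.

**Lemma 7.** *We have $\|h_U-h^\ast-\xi_U-(1-J)\xi_X\|=o_P(\delta)$.*

*Proof.* Let $\tilde x=(1,x)$, $f=h_{\rm sup}-h^\ast$, and $\Delta=\tanh h_{\rm sup}-\tanh h^\ast$. The responses in step 1 are $\alpha t_i+\psi_i+\Delta(x_i)$. Least squares reproduces the first term exactly. The matrix $M^{-1}\sum_{i>N}\tilde x_i\tilde x_i^T$ is $I+o_P(1)$ in operator norm. So it remains to find the empirical inner products of the other two terms with $\tilde x$, up to $o_P(\delta)$.

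For the second term, $E\psi_i=E\psi_it_i=0$ gives
$$
M^{-1}\sum_{i>N}\psi_i\tilde x_i=(0,\sigma^2\xi_U)+O_P(M^{-1/2}).
$$

For the third term, condition on $X$, which is independent of $U$. We have $|\Delta|\le|f|$, $Ef^4=O(\|f\|^4)$, and $E|\tilde x|^4=O(d^2)$. Hence $M^{-1}\sum_{i>N}\Delta(x_i)\tilde x_i$ is within $O_P(\delta\sqrt{d/M})$ of $E[\Delta\tilde x]$.

Next, $\Delta=\operatorname{sech}^2(ct)f+O(f^2)$. By Lemma 2, $\Delta$ is therefore within $o_P(\delta)$ of $\operatorname{sech}^2(ct)\,\xi_X^Tz$ in $L^2$. The coordinates of $\tilde x$ are orthonormal, so Bessel's inequality gives
$$
E[\Delta\tilde x]=\big(0,\sigma^2(1-J)\xi_X\big)+o_P(\delta).
$$
The fit is thus $\alpha t+\sigma^2(\xi_U+(1-J)\xi_X)+o_P(\delta)$. Multiplying by $1+\hat a^2=\sigma^{-2}+o_P(\delta)$ proves the lemma. ∎

The factor $M/(N+M\hat J)$ tends to $(1-\rho)/J$ in probability. Lemmas 2 and 7 therefore give
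$$
f_0=\zeta+o_P(\delta),\qquad \zeta=\frac{1-\rho}J(\xi_U-J\xi_X).
$$
By (9), $|\zeta|^2/\delta^2\to1-\rho$ and $\xi_X^T\zeta/\delta^2\to-(1-\rho)$. So, uniformly in $r\in[0,1]$,
$$
|\xi_X+r\zeta|^2/\delta^2=\rho+(1-\rho)(1-r)^2+o_P(1). \tag{18}
$$

The norms $\|\cdot\|_U$ and $\|\cdot\|$ agree on affine functions up to a uniform factor $1+o_P(1)$. Hence $f_1=\zeta-\tau(a)|\zeta|h^\ast/a+o_P(\delta)$. This is the equality case of Lemma 4, so $\gamma(f_1)=\kappa\delta(\sqrt{1-\rho}+o_P(1))$. Lemma 5 and $\delta^2=o(B)$ now give, uniformly in $r\in[0,1]$,
$$
\frac{Q(h_{\rm semi}+rf_1)}{\max Q}=1+o_P(1)-r\,\frac{\kappa\delta}B\big(\sqrt{1-\rho}+o_P(1)\big).
$$
Since $B/(\kappa\delta)\to s$, it follows that $\hat r\to\min\{1,s_\eta/\sqrt{1-\rho}\}$ in probability.

Finally, $\hat h_\eta$ is within $O_P(\delta)$ of $h^\ast$, its intercept is $o_P(\delta)$, and $\hat h_\eta^\perp=\xi_X+\hat r\zeta+o_P(\delta)$. Inserting the limit of $\hat r$ into (18) and applying (8) shows that the lower bound is attained.

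**Theorem 3.** *The estimator $\hat\theta_\eta$ is $\eta$-safe on every data set on which $\hat\theta_{\rm sup}$ exists. For every distribution in the setting of Subsection 2.3,*
$$
\frac{\mathcal E(\hat h_\eta)}{\mathcal E(h_{\rm sup})}\longrightarrow\rho+\big(\sqrt{1-\rho}-(1-\eta)s\big)_+^2\qquad\text{in probability}.
$$

## 6 Discussion

### 6.1 When Safety Is Free

By Theorems 2 and 3, a safe estimator can reach the unconstrained ratio $\rho$ exactly when $\lim N/N^\ast\le1/(1-\rho)$. It can reach some ratio below one exactly when $s>0$, that is, when $N=O(d^3)$. For $d\ll N\ll d^3$, it can be fully efficient while keeping any fixed share $\eta<1$ of the gain that MCPL guarantees. Insisting on the whole gain returns the supervised classifier, by Lemma 5.

### 6.2 More Labels Can Hurt

Let $M/d^3\to\infty$ and $N/N^\ast\to\nu\in(0,\infty)$. By Lemma 2 and Theorems 2 and 3, the least excess error of any safe discriminant is
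$$
\frac{\varphi(a)(1+a^2)\,d}{2aN^\ast}\Big[\frac1\nu\Big(1-\frac1{\sqrt\nu}\Big)_+^2+o_P(1)\Big].
$$
The function of $\nu$ is zero up to $\nu=1$, rises until $\nu=4$, and then falls. Thus every safe estimator with $4N^\ast$ labels has a larger excess error, by an unbounded factor, than $\hat\theta_0$ has with $N^\ast$ labels.

Non-monotone learning curves are known for particular empirical risk minimizers [18]. Here it is the optimum over all safe estimators that is non-monotone. Further labels improve the supervised covariance estimate, and this shrinks the budget faster than it shrinks the error of the discriminant. Discarding labels does not help, because the guarantee refers to the supervised fit on all of them.

### 6.3 Likelihood Gains and Error Rates

The two-class experiments in [4] use $N=2d+2$ labels. Lemma 5 does not apply at that size, so it does not conflict with the changes in error rate reported there. Part 3 of Theorem 1 does apply, for Gaussian classes with $M\gg d$. By (14), every linear rule then has a safe fit whose relative improvement $(L-L_{\rm sup})/(L_{\rm opt}-L_{\rm sup})$ on the training set tends to one. This includes the rule that reverses every supervised decision. In this regime, a relative improvement near one is no evidence about the error rate.

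### 6.4 Other Classifiers and Other Guarantees

Our results are limits in probability for two equally likely Gaussian classes at a fixed separation. They concern estimators that return LDA parameters and classify with them. They do not restrict weaker guarantees, such as those that hold only in expectation.

Lemma 1 holds for any two-class model with positive densities. The comparison in the introduction suggests a threshold of order $p_0^2/p_1$ in regular models, where $p_0$ parameters leave the posteriors unchanged and $p_1$ parameters determine the decision boundary. We have proved this only for LDA, where $p_0\asymp d^2$ and $p_1\asymp d$.

## 7 Conclusion

For two equally likely Gaussian classes in growing dimension, we have found the best first-order error rate that is compatible with the likelihood guarantee of MCPL. The guarantee ensures consistency only when $N\gg d^2$, and it permits a first-order gain only when $N=O(d^3)$. In the range $d\ll N=O(d^3)$, MCPL can be improved without giving up safety, and the estimator of Subsection 5.3 improves it as far as possible.
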